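# SAMPLE COMPLEXITY OF SVM WITH ELECTRIC NETWORK KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** How many examples does the support vector machine (SVM) with an electric network kernel need to learn a given labeling of the vertices? We answer this up to absolute constants, for every network and every labeling. Under the worst data distribution, error $\varepsilon$ with confidence $1-\delta$ takes $\Theta((\Lambda+\log(1/\delta))/\varepsilon)$ examples, where $\Lambda$ is an electrical quantity computable by linear programming. The hard margin attains this rate, and no choice of the penalty parameter improves it. We then show that the best network for a family of labelings is governed by the fractional crossing number of the family. On a tree of given shape the optimum is the parsimony score. On the $N$-dimensional hypercube, every network needs order $2^N/N$ examples for some coordinate function.

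**Key words:** *support vector machine, electric network kernel, sample complexity, random spanning tree, resistance curvature, crossing number*

**Mathematics Subject Classification:** *68Q32, 68T05, 05C81, 90C90*

## 1 Introduction

The error of a support vector machine (SVM) is usually bounded through the number of support vectors or through the margin. Optimal forms of these bounds are due to Bousquet, Hanneke, Moran and Zhivotovskiy [3] and to Hanneke and Kontorovich [9]. They are optimal in the worst case over kernels and targets. For a particular kernel and target, both may be far too large.

Hirai, Murota and Rikitoku [12] introduced the *electric network kernel*, which is built from the effective resistances of a graph, and studied it on trees and hypercubes. Its hard-margin decision function is an electric potential, and so agrees with the harmonic classifier of Zhu, Ghahramani and Lafferty [18]. Corollary 3.8 of [12] shows that all training points can easily be support vectors. On one data set with 16 binary attributes, the kernel reached an accuracy of about 84%, against 96% for the Hamming kernel. These observations suggest two questions. How many examples does this SVM need for a given target? Could another network on the same data do better?

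Earlier work gives partial information. Kveton, Valko, Rahimi and Huang [14] use stability to analyze a regularized harmonic classifier. Nadler, Srebro and Zhou [16] and Calder, Slepčev and Thorpe [4] study the degeneration of the harmonic classifier on random geometric graphs with few labels. In online prediction, Herbster [10] proves a mistake bound in terms of covering numbers for the resistance, and Herbster, Lever and Pontil [11] show that harmonic interpolation can make many mistakes on a tree with a small cut. Cesa-Bianchi, Gentile, Vitale and Zappella [5] show that the resistance-weighted cut size determines the minimax number of mistakes up to logarithmic factors, using a different algorithm. To our knowledge, matching bounds valid for each network and each target have not been given.

In this paper we give such bounds. Ground one class, and find the least total current that raises each vertex of the other class to a potential at least its resistance to the ground. Adding the two values obtained from the two classes gives a number $\Lambda$, which we call the *current demand*. Theorem 3.1 says that the error from $m$ examples, under the worst distribution and at confidence $1-\delta$, has order
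$$\min\{1,\ (\Lambda+\log(1/\delta))/m\}.$$
The lower bound holds even if the penalty parameter is chosen with full knowledge of the sample, the target and the distribution. The upper bound implies the optimal margin bound for these kernels, and can be smaller by an arbitrarily large factor.

The second question is answered by comparing $\Lambda$ with random spanning trees. The demand exceeds the resistance-weighted cut size, and the two agree within a factor of 2 on networks of nonnegative resistance curvature. Every network can be replaced by one of this kind, increasing the demand of no target by more than a factor of 4. Consequently, the best network for a family of targets is governed by the crossing number known from range searching.

Section 2 recalls the SVM and its description by random walks. Section 3 defines the current demand and proves the main theorem. Section 4 determines the optimal networks. Sections 5 and 6 treat trees and hypercubes.

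## 2 SVM and Random Walks

Let $(V,E,r)$ be a finite connected network with positive resistances $r$. Put $w(x,y)=1/r(xy)$ for $xy\in E$ and $w(x,y)=0$ otherwise. The Laplacian is
$$(Lf)(x)=\sum_y w(x,y)(f(x)-f(y)).$$
Let $D(x,y)$ be the effective resistance. The electric network kernel with root $x_0$ is
$$K(x,y)=\{D(x,x_0)+D(y,x_0)-D(x,y)\}/2 .$$

The data space is a subset $\mathcal X\subseteq V$, so auxiliary vertices are allowed. A *target* is a nonconstant map $\eta:\mathcal X\to\{\pm1\}$, with classes $\mathcal X_+$ and $\mathcal X_-$. After the network is fixed, points $x_1,\dots,x_m$ are drawn independently from a distribution $\mu$ on $\mathcal X$ and labeled by $\eta_i=\eta(x_i)$. Repetitions are kept, and $S$ denotes the set of sampled vertices. For a penalty parameter $C\in(0,+\infty]$ we solve
$$
\begin{aligned}
[\mathrm{SVM}]:\ \min_{u\in\mathbf R^m}\quad&\frac12\sum_{i,j}u_iu_jK(x_i,x_j)-\sum_i\eta_iu_i\\
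\text{s.t.}\quad&\sum_i u_i=0,\qquad 0\le\eta_iu_i\le C\quad(i=1,\dots,m).
\end{aligned}
$$
An optimal $u$ and a multiplier $b$ for the equality constraint give a *decision function* $f=\sum_iu_iK(x_i,\cdot)+b$. By [12, Proposition 3.2] and the optimality conditions,
$$Lf=\sum_iu_i\chi_{x_i},\tag{2.1}$$
$$\eta_iu_i<C\ \Rightarrow\ \eta_if(x_i)\ge1,\qquad \eta_iu_i>0\ \Rightarrow\ \eta_if(x_i)\le1,\tag{2.2}$$
where $\chi_x$ is the unit vector at $x$. The error of $f$ is
$$\operatorname{err}(f)=\mu\{x\mid \eta(x)f(x)\le0\}.$$
Our lower bounds produce points with $\eta(x)f(x)<0$, so the treatment of ties does not matter.

If only one label occurs in the sample, then $u=0$ and $f$ is a constant with the sign of that label. The next lemma includes the interpolation property of [12, Proposition 3.7].

**Lemma 2.1.** *If the sample contains a positive point, then $f\ge-1$ on $V$. If it contains a negative point, then $f\le1$. In particular, if $C=+\infty$ and both labels occur, then $f=\eta$ on $S$.*

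*Proof.* Suppose that a positive point occurs and $\min f<-1$. Let $U$ be the set of minimizers. By (2.2), $u_i\ge0$ whenever $x_i\in U$. Thus $Lf\ge0$ on $U$, so every neighbor of a point of $U$ lies in $U$. It follows that $U=V$ and $u=0$. Then (2.2) gives $f\ge1$ at the positive point, a contradiction. The second assertion is symmetric, and the third follows from (2.2). □

We use standard facts on networks and random walks; see [15, Chapters 2 and 4]. Let $(Y_t)$ be the walk with transition probabilities proportional to $w$, and let $\mathbf P_x$ be its law when started at $x$. Put $\tau_A=\min\{t\ge0\mid Y_t\in A\}$, with $\tau_\emptyset=\infty$. By (2.1), $f$ is harmonic outside $S$, and hence
$$f(x)=\mathbf E_x f(Y_{\tau_U})\qquad(S\subseteq U\subseteq V).\tag{2.3}$$

For nonempty $A\subset V$, let $G_A$ be the inverse of the principal submatrix of $L$ on $V\setminus A$, extended by zeros. It is symmetric and entrywise nonnegative. The vector $G_A\xi$ is the potential when $A$ is grounded and the currents $\xi$ are injected. The resistance from $y\notin A$ to $A$ is $D(y,A)=G_A(y,y)$, and
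$$h_A(x,y):=\mathbf P_x(\tau_y<\tau_A)=G_A(x,y)/G_A(y,y).\tag{2.4}$$
By Rayleigh monotonicity, the resistance after shorting $A$ satisfies
$$D_A(x,y)=G_A(x,x)+G_A(y,y)-2G_A(x,y)\le D(x,y).\tag{2.5}$$

Finally, the Schur complement of $L$ on a set $U\subseteq V$ is the Laplacian of a connected network on $U$, called the *reduced network*. Reduction preserves the values on $U\times U$ of $D$, and of $G_A$ for $A\subseteq U$.

## 3 Current Demand and Its Properties

### 3.1 Definition and Main Theorem

For disjoint nonempty sets $A,B\subseteq V$, let $\lambda(A,B)$ be the optimal value of
$$
[\mathrm{COVER}]:\ \min_{\xi\ge0}\ \sum_{x\in V\setminus A}\xi_x\qquad\text{s.t.}\quad (G_A\xi)(y)\ge D(y,A)\quad(y\in B).
$$
By (2.4), the constraints can be written as
$$\sum_x\xi_xh_A(x,y)\ge1\qquad(y\in B).\tag{3.1}$$
The dual linear program is therefore
$$
[\mathrm{PACK}]:\ \max_{p\ge0}\ \sum_{y\in B}p_y\qquad\text{s.t.}\quad\sum_{y\in B}h_A(x,y)p_y\le1\quad(x\in V).
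$$
From [PACK] we see that $1\le\lambda(A,B)\le|B|$ and that $\lambda$ is nondecreasing in both arguments. By the maximum principle, only the constraints with $x\in B$ matter. Hence $\lambda(A,B)$ is unchanged by reduction to any set containing $A\cup B$.

The *current demand* of a target is
$$\Lambda(\eta)=\lambda(\mathcal X_+,\mathcal X_-)+\lambda(\mathcal X_-,\mathcal X_+).$$

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following hold for every network, every target $\eta$, every $m\ge1$ and every $\delta\in(0,1/2]$.*

(1) *For every distribution $\mu$, with probability at least $1-\delta$ the hard-margin SVM satisfies*
$$\operatorname{err}(f)\le 9\,\frac{\Lambda(\eta)+\ln(1/\delta)}{m}.$$

(2) *There is a distribution $\mu$ for which, with probability at least $\delta$, all decision functions for all $C\in(0,+\infty]$ simultaneously satisfy*
$$\operatorname{err}(f)\ge c\,\min\Big\{1,\ \frac{\Lambda(\eta)+\ln(1/\delta)}{m}\Big\}.$$

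Thus, for $\varepsilon$ and $\delta$ below absolute constants, the number of examples needed to reach error $\varepsilon$ with confidence $1-\delta$ under all distributions is $\Theta((\Lambda(\eta)+\log(1/\delta))/\varepsilon)$. The proof is given in Subsections 3.3 and 3.4. It yields $c=10^{-7}$, which we have not tried to optimize.

### 3.2 Relationship to Leave-One-Out Error and Margin

We first construct feasible solutions of [PACK] from last visits.

**Lemma 3.2.** *Let $U\subseteq B$. For $y\in U$, let $p_y$ be the probability that the walk from $y$ makes its last visit to $U$ before $\tau_A$ at $y$. Then*
$$\sum_{y\in U}h_A(x,y)p_y=\mathbf P_x(\tau_U<\tau_A)\qquad(x\in V).\tag{3.2}$$
*Consequently,*
$$\sum_{y\in U}\mathbf P_y(\tau_A<\tau_{U\setminus y})\le\sum_{y\in U}p_y\le\lambda(A,B).\tag{3.3}$$

*Proof.* By the strong Markov property at $\tau_y$, the product $h_A(x,y)p_y$ is the probability that the walk from $x$ visits $U$ before $\tau_A$ and that its last such visit is at $y$. Summing over $y$ gives (3.2). Hence $p$, extended by zeros, is feasible for [PACK]. The first inequality in (3.3) holds term by term. □

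Conversely, a solution of [PACK] can be rounded.

**Lemma 3.3.** *There is a set $U\subseteq B$ with $|U|\ge\lambda(A,B)/8$ such that*
$$\mathbf P_y(\tau_A<\tau_{U\setminus y})>1/2\qquad(y\in U).\tag{3.4}$$
*Every subset of $U$ also has property* (3.4).

*Proof.* Let $p$ be optimal for [PACK]. The constraint at $x=y$ gives $p_y\le1$. Form a random set $R$ by including each $y\in B$ independently with probability $p_y/4$. The random variable
$$\beta_y=\mathbf P_y(\tau_{R\setminus y}<\tau_A)\le\sum_{y'\in R\setminus y}h_A(y,y')$$
has mean at most $1/4$ and is independent of the event $y\in R$. By Markov's inequality, $U=\{y\in R\mid\beta_y<1/2\}$ contains $y$ with probability at least $p_y/8$. Some outcome therefore has $|U|\ge\lambda(A,B)/8$. Since $U\subseteq R$, the set $U$ and its subsets satisfy (3.4). □

Let $\ell(\eta)$ be the largest number of leave-one-out errors of the hard-margin SVM over all training sets $S\subseteq\mathcal X$ with $|S|\ge2$. This maximum over exponentially many sets is estimated within a constant factor by our two linear programs.

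**Proposition 3.4.** *We have $\Lambda(\eta)/16\le\ell(\eta)\le2\Lambda(\eta)$.*

*Proof.* Let $(A,B)$ be the two classes in either order. If $y\in S\cap B$ is a leave-one-out error, then Lemma 2.1 and (2.3) give $\mathbf P_y(\tau_A<\tau_{(S\cap B)\setminus y})\ge1/2$. By (3.3), there are at most $2\lambda(A,B)$ such points. For the lower bound, order the classes so that $\lambda(A,B)\ge\Lambda(\eta)/2$ and take $S=A\cup U$, with $U$ from Lemma 3.3. Every point of $U$ is then an error. □

Let $\gamma$ be the margin with which the kernel separates all of $\mathcal X_+$ from all of $\mathcal X_-$. Then $\gamma^{-2}=4\operatorname{cap}$, where $\operatorname{cap}$ is the effective conductance between the classes. Let $M(\rho)$ be the least number of sets of $D$-diameter at most $\rho$ that cover $\mathcal X$.

**Proposition 3.5.** *For every $\rho>0$, we have $\Lambda(\eta)\le4M(\rho)+\rho/\gamma^2$.*

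*Proof.* Let $(A,B)$ be the two classes, and let $p$ be feasible for [PACK]. The currents $\xi_y=p_y/D(y,A)$ satisfy $G_A\xi\le1$. The potential that is 0 on $A$, 1 on $B$ and harmonic elsewhere has the form $G_A\zeta$, where $\zeta\ge0$ is supported on $B$ and has total $\operatorname{cap}$. Hence $\sum_y\xi_y=\xi^\top G_A\zeta\le\operatorname{cap}$. So the points with $D(y,A)\le2\rho$ carry $p$-mass at most $2\rho\operatorname{cap}$.

Let $x,y$ be among the remaining points of $B$ and lie in one set of the cover. By (2.5) and $G_A(x,y)\le G_A(x,x)$, we have $G_A(y,y)-G_A(x,y)\le\rho$, and so $h_A(x,y)\ge1/2$. The constraint at $x$ shows that the remaining points of this set carry mass at most 2. Thus $\lambda(A,B)\le2M(\rho)+2\rho\operatorname{cap}$. Add the bounds for the two orders. □

**Remark 3.6.** With $\rho$ equal to the $D$-diameter of $\mathcal X$, Theorem 3.1(1) recovers the margin bound of [9] for these kernels. For general $\rho$, the right-hand side of Proposition 3.5 has the form of Herbster's mistake bound [10]. Example 4.3 shows that both can greatly exceed $\Lambda$.

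### 3.3 Proof of Theorem 3.1(1)

We bound the SVM error by an average of errors in learning thresholds on disjoint chains. Suppose that $k$ disjoint, linearly ordered subsets of $\mathcal X$ are given, some possibly empty. Call a point *exposed* if it belongs to a chain and neither it nor any later point of that chain is sampled. Let $Q$ be the $\mu$-mass of the exposed points. The following moment computation is of a kind familiar from sample compression; compare [17].

**Lemma 3.7.** *For fixed chains, $\mathbf E\exp(mQ/2)\le2^k$.*

*Proof.* Draw $m+j$ independent points. Call a set $J$ of $j$ indices *good* if its points are all exposed when the other $m$ points serve as the sample. Then $\mathbf EQ^j$ is the probability that $\{m+1,\dots,m+j\}$ is good.

Within each chain, the points of a good set come strictly after all other drawn points. A good set is therefore determined by the number of its indices in each chain, so there are at most $\binom{k+j-1}{j}$ good sets. Exchangeability gives
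$$\mathbf EQ^j\le\binom{k+j-1}{j}\Big/\binom{m+j}{j}\le\binom{k+j-1}{j}\frac{j!}{m^j}.$$
Hence $\mathbf E\exp(mQ/2)\le\sum_{j\ge0}\binom{k+j-1}{j}2^{-j}=2^k$. □

Let $(A,B)$ be the two classes in either order, and put
$$q(y)=\mathbf P_y(\tau_A<\tau_{S\cap B})\qquad(y\in B).$$
If $y\in B$ is misclassified, then the walk from $y$ first enters $S$ at a point of $A$ with probability at least $1/2$. This follows from Lemma 2.1 and (2.3) when both labels occur, and is immediate otherwise. Thus $q(y)\ge1/2$, and
$$\operatorname{err}(f)\le2\sum_{y\in\mathcal X}\mu(y)q(y).\tag{3.5}$$

We now construct random chains, independently of the sample. Let $\xi$ be optimal for [COVER], and write $\lambda=\lambda(A,B)$. Run $\lceil\lambda\rceil$ independent walks with initial distribution $\xi/\lambda$, and stop each when it reaches $A$. By (3.1), each walk visits a given $y\in B$ with probability at least $1/\lambda$. So some walk visits $y$ with probability at least $1-1/e$.

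Assign each visited point of $B$ to the lowest-numbered walk that visits it. The points assigned to one walk, ordered by their first visits, form a chain. Doing this for both orders of the classes gives a random family $\Gamma$ of $k$ disjoint chains, where $k$ is deterministic and $k\le\Lambda+2\le2\Lambda$.

Fix the sample and $y\in B$. Whether $y$ is assigned to the $j$th walk depends only on the earlier walks and on the $j$th walk up to $\tau_y$. Given this assignment, the $j$th walk avoids $S\cap B$ from time $\tau_y$ until it stops with probability $q(y)$. In that case $y$ is exposed. Therefore
$$\Pr\nolimits_\Gamma(y\text{ is exposed})\ge(1-1/e)\,q(y),$$
and (3.5) yields
$$\operatorname{err}(f)\le\frac{2e}{e-1}\,\mathbf E_\Gamma Q .$$

By Jensen's inequality and Lemma 3.7, the mean of $\exp(\frac m2\mathbf E_\Gamma Q)$ over the sample is at most $2^k$. Markov's inequality shows that, with probability at least $1-\delta$,
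$$\operatorname{err}(f)\le\frac{4e}{e-1}\cdot\frac{2\Lambda\ln2+\ln(1/\delta)}{m}\le9\,\frac{\Lambda+\ln(1/\delta)}{m}.$$
This proves part (1). □

### 3.4 Proof of Theorem 3.1(2)

The bad training set in Proposition 3.4 contains an entire class, which may be much larger than $m$. The main step is to make the grounded set small. This may require exchanging the roles of the classes.

**Lemma 3.8.** *For every integer $k$ with $1\le k\le\lceil\Lambda/16\rceil$, there are nonempty sets $A$ and $B$, contained in different classes, such that*
$$|A|\le11k,\qquad\lambda(A,B)\ge k/12 .$$

*Proof.* We may assume that $\lambda(\mathcal X_+,\mathcal X_-)\ge\Lambda/2$. Lemma 3.3 gives $U\subseteq\mathcal X_-$ with $|U|=k$ and
$$\mathbf P_y(\tau_{\mathcal X_+}<\tau_{U\setminus y})>1/2\qquad(y\in U).\tag{3.6}$$
If $\lambda(U,\mathcal X_+)\ge k$, take $(A,B)=(U,\mathcal X_+)$.

Otherwise, ground $U$ and apply Lemma 3.2 to last visits to $\mathcal X_+$. We obtain numbers $p_a\in[0,1]$, for $a\in\mathcal X_+$, with
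$$\sum_ap_a<k,\qquad\sum_ah_U(x,a)p_a=1\quad(x\in\mathcal X_+).$$
Form a random set $A$ by including each $a\in\mathcal X_+$ independently with probability $p_a$. For an independent walk from $x\in\mathcal X_+$, let $J$ be the number of distinct points of $A$ visited before $\tau_U$. Then $\mathbf EJ=1$, and the strong Markov property gives
$$
\begin{aligned}
\mathbf E\,J(J-1)&=2\sum_{a\ne a'}p_ap_{a'}\,\mathbf P_x(\tau_a<\tau_{a'}<\tau_U)\\
&\le2\sum_ah_U(x,a)p_a\sum_{a'}h_U(a,a')p_{a'}=2 .
\end{aligned}
$$
By the Cauchy–Schwarz inequality, $\Pr(J\ge1)\ge(\mathbf EJ)^2/\mathbf EJ^2\ge1/3$.

Put $W=\sum_{y\in U}\mathbf P_y(\tau_A<\tau_{U\setminus y})$. Applying the last estimate at the first entrance to $\mathcal X_+$, and using (3.6), we get $\mathbf EW\ge k/6$. Since $\mathbf E|A|<k$, some outcome satisfies $12W-|A|\ge k$. For this outcome $W\ge k/12$, so $A\ne\emptyset$. Also $W\le k$, so $|A|\le11k$. Finally, (3.3) gives $\lambda(A,U)\ge W$. Take $B=U$. □

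**Remark 3.9.** The numbers $p_a$ in this proof are root probabilities for a random rooted spanning forest. The use of such roots as a set that a walk hits quickly is suggested by Avena and Gaudillière [2].

**Lemma 3.10.** *Let $1\le k\le\lceil\Lambda/16\rceil$ be an integer, and let $m\ge1000k$. There is a distribution for which, with probability at least $1/2$, all decision functions for all $C$ have error at least $k/(384m)$.*

*Proof.* Take $A,B$ from Lemma 3.8. By symmetry, assume that $A\subseteq\mathcal X_+$ and $B\subseteq\mathcal X_-$. Choose $p$ feasible for [PACK] with total exactly $k/12$. Let $\nu=12p/k$, a distribution on $B$, and let $\pi$ be the law of $Y_{\tau_A}$ for the walk started from $\nu$. Define
$$\mu=(1-\beta)\pi+\beta\nu,\qquad\beta=\frac{k}{192m}<10^{-5}.$$
Then $m\mu(y)=p_y/16$ for $y\in B$.

Let $\hat\mu$ be the empirical distribution of the sample, and put
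$$\alpha=\mathbf P_\nu(\tau_{S\cap B}<\tau_A),\qquad\Delta=\sum_{a\in A}(\mu(a)-\hat\mu(a))_+,\qquad Z=\alpha+\frac{\hat\mu(B)+\Delta}{1-\beta}.$$
These random variables do not depend on $C$. Feasibility of $p$ gives
$$\mathbf E\alpha\le\sum_x\nu(x)\sum_{y\in B}h_A(x,y)\,m\mu(y)\le\frac1{16}.$$
Moreover $\mathbf E\hat\mu(B)=\beta$, and
$$\mathbf E\Delta=\frac12\sum_{a\in A}\mathbf E|\mu(a)-\hat\mu(a)|\le\frac12\sum_{a\in A}\sqrt{\frac{\mu(a)}m}\le\frac12\sqrt{\frac{|A|}{m}}<0.053 .$$
Thus $\mathbf EZ<1/8$, and $Z\le1/4$ with probability at least $1/2$.

Fix a sample with $Z\le1/4$, any $C$, and any decision function $f$. Since $\hat\mu(B)<1$, a positive point occurs. Hence $f\ge-1$ by Lemma 2.1. Let $A_0=\{a\in A\mid f(a)<1\}$. We claim that
$$\hat\mu(A_0)\le\hat\mu(B).$$
If $C=+\infty$, no sample point lies in $A_0$. If $C<+\infty$, every sample point in $A_0$ has $u_i=C$ by (2.2), the other positive points have $u_i\ge0$, and the points in $B$ have $u_i\ge-C$. The claim then follows from $\sum_iu_i=0$. As a consequence,
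$$\pi(A_0)=\frac{\mu(A_0)}{1-\beta}\le\frac{\hat\mu(B)+\Delta}{1-\beta}.$$

For $x\in B$, put
$$\sigma(x)=\mathbf P_x(\tau_{S\cap B}<\tau_A)+\mathbf P_x(Y_{\tau_A}\in A_0).$$
The $\nu$-mean of $\sigma$ is $\alpha+\pi(A_0)\le Z\le1/4$. Apply (2.3) to the set $A\cup(S\cap B)$, which contains $S$. With probability at least $1-\sigma(x)$ the walk stops at a point where $f\ge1$, and $f\ge-1$ everywhere. Hence $f(x)\ge1-2\sigma(x)$.

By Markov's inequality, $f>0$ on a subset of $B$ of $\nu$-mass at least $1/2$. These points are negative, so $\operatorname{err}(f)\ge\beta/2$. □

It remains to account for $\delta$. Put mass $t=\frac12\min\{1,\ln(1/\delta)/m\}$ on one negative point and mass $1-t$ on one positive point. With probability $(1-t)^m\ge e^{-2tm}\ge\delta$, the negative point is not sampled. Every decision function is then a positive constant and has error $t$.

If $m<1000$, then $t\ge(\ln2)/2000$, and this distribution proves part (2). If $m\ge1000$, apply Lemma 3.10 with
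$$k=\min\{\lceil\Lambda/16\rceil,\ \lfloor m/1000\rfloor\}\ge\min\{\Lambda,m\}/2000 .$$
This gives error at least $\min\{1,\Lambda/m\}/768000$ with probability at least $1/2\ge\delta$. Whichever of the two distributions gives the larger bound proves part (2). □

## 4 Optimal Networks

### 4.1 Relationship to Random Spanning Trees

In this section we pass to the reduced network on $\mathcal X$, which does not change $\Lambda$. We write $w$ for its conductances and put $n=|\mathcal X|$. For a pair $e=xy$, let
$$z(e)=w(x,y)D(x,y).$$
Choose a spanning tree with probability proportional to the product of its conductances. By Kirchhoff's theorem [15, Chapter 4], it contains $e$ with probability $z(e)$. In particular $\sum_ez(e)=n-1$, and $d(x)=\sum_yz(xy)$ is the expected degree of $x$.

Let $\partial\eta$ be the set of pairs with different labels. The *resistance-weighted cut size* [5] is
$$\Phi(\eta)=\sum_{e\in\partial\eta}z(e).$$
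The number $1-d(x)/2$ is the *resistance curvature* of Devriendt and Lambiotte [8].

**Theorem 4.1.** *For every network and every target,*
$$\Phi(\eta)+1\le\Lambda(\eta)\le2\Phi(\eta)+\sum_{x\in\mathcal X}(d(x)-2)_+ .$$
*In particular, $\Lambda(\eta)\le2\Phi(\eta)$ if the resistance curvature is nonnegative.*

*Proof.* Let $(A,B)$ be the two classes in either order. Put $g(x)=G_A(x,x)$, and let $\zeta$ be the restriction of $Lg$ to $B$. Then $g=G_A\zeta$. The total current into $A$ under the potential $g$ is
$$I:=\sum_{y\in B}\zeta_y=\sum_{y\in B}\sum_{a\in A}w(y,a)g(y).\tag{4.1}$$
For $a\in A$ we have $g(y)=D_A(y,a)\le D(y,a)$, so $I\le\Phi(\eta)$.

For $y\in B$, the definition of $G_A$ gives $\sum_xw(y,x)(g(y)-G_A(x,y))=1$. Combining this with (2.5), we obtain
$$\zeta_y=2-\sum_xw(y,x)D_A(y,x)\ge2-d(y).\tag{4.2}$$
Since $G_A$ is entrywise nonnegative, the positive part of $\zeta$ is feasible for [COVER]. Therefore
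$$\lambda(A,B)\le I+\sum_{y\in B}(-\zeta_y)_+\le\Phi(\eta)+\sum_{y\in B}(d(y)-2)_+ .$$
Adding over the two orders proves the upper bound.

For the lower bound, let $\xi$ be feasible for [COVER]. Its total is the current into $A$ under the potential $G_A\xi\ge g$, which is at least $I$ by (4.1). Hence $\lambda(A,B)\ge I$. Summing the equality in (4.2) over $B$ gives
$$I=2|B|-I-2\sum_{xy\subseteq B}w(x,y)D_A(x,y).$$
Thus $I\ge|B|-\sum_{e\subseteq B}z(e)$. Adding over the two orders yields
$$\Lambda(\eta)\ge n-(n-1-\Phi(\eta))=\Phi(\eta)+1 .\qquad\square$$

A vertex-transitive network has $d(x)=2-2/n$, so its sample complexity is determined by $\Phi$. In general, $\Lambda$ is comparable to the largest cut size of a reduced network. For a set $U\subseteq\mathcal X$ meeting both classes, let $\Phi_U(\eta)$ be the resistance-weighted cut size in the reduced network on $U$.

**Corollary 4.2.** *We have $\Lambda(\eta)/32\le\max_U\Phi_U(\eta)\le\Lambda(\eta)-1$.*

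*Proof.* The upper bound follows from Theorem 4.1 and the monotonicity of $\lambda$. For the lower bound, reduce to the training set constructed in Proposition 3.4. There, at least $\Lambda/16$ points $y$ of one class have more than half of their total conductance $w(y)=\sum_xw(y,x)$ going to the other class. Since $D(y,x)\ge1/w(y)$ for $x\ne y$, each contributes at least $1/2$ to the cut size. □

**Example 4.3.** Take a path of $n$ vertices with unit resistances, $\mathcal X=V$, and one change of label.Join all other pairs by a sufficiently small conductance. By continuity of $z$, Theorem 4.1 gives $\Lambda\le3$. However, the $D$-diameter divided by $\gamma^2$ has order $n$, and the bound of Proposition 3.5 has order at least $\sqrt n$ for every $\rho$. By [12, Corollary 3.8], every sampled vertex is a support vector as soon as both labels occur.

**Example 4.4.** Take two stars, each with $s$ edges of unit resistance, and join their centers by resistance $1/s$. Let the two stars be the classes, so that $\Phi=1$. With one star $A$ grounded, $h_A(x,y)=1/(s+1)$ for a leaf $y$ of the other star and any other vertex $x$ of that star. Hence $p_y=1/2$ on its leaves is feasible for [PACK], and $\Lambda\ge s$. This is a weighted relative of the example in [11], and it shows that $\Phi$ alone does not bound the SVM error.

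### 4.2 Relationship to Crossing Numbers

The defect in Example 4.4 can always be removed by changing the network, without knowledge of the target.

**Theorem 4.5.** *Let $T$ be a random spanning tree of the complete graph on $\mathcal X$, with an arbitrary distribution. There is a single network on $\mathcal X$, of nonnegative resistance curvature, such that*
$$\Lambda(\eta)\le4\,\mathbf E|T\cap\partial\eta|+1\qquad\text{for all targets }\eta .$$

*Proof.* List the vertices of $T$ in depth-first preorder, and let $H$ be the Hamiltonian path in this order. Each edge of $T$ lies on at most two of the tree paths between consecutive vertices of $H$. Hence $|H\cap\partial\eta|\le2|T\cap\partial\eta|$.

Let $T'$ be a uniformly random spanning tree of the complete graph with probability $1/(2n)$, and let $T'=H$ otherwise. Every spanning tree has probability at least some $\theta>0$ under this law. Every vertex has expected degree at most 2, and
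$$\mathbf E|T'\cap\partial\eta|\le2\,\mathbf E|T\cap\partial\eta|+1/2 .$$

We realize the edge probabilities of $T'$ by conductances. For a real vector $t$ indexed by pairs, write $t(R)=\sum_{e\in R}t_e$ and put
$$\Psi(t)=\ln\sum_R\exp t(R)-\mathbf E\,t(T'),$$
where $R$ ranges over all spanning trees. Then
$$\Psi(t)\ge\theta\,\big(\max_Rt(R)-\min_Rt(R)\big).$$
The function $\Psi$ is invariant under the subspace of vectors for which $t(R)$ does not depend on $R$. The expression in parentheses is a norm on the quotient by this subspace. So $\Psi$ attains its minimum.

At a minimizer, the equation $\nabla\Psi=0$ says that the network with conductances $\exp t_e$ has $z(e)=\Pr(e\in T')$. Theorem 4.1 now gives the assertion. □

**Remark 4.6.** Depth-first linearization is used for graph prediction in [5, 11]. The choice of conductances is the maximum entropy construction of Asadpour et al. [1]. Devriendt [7] relates nonnegative resistance curvature to random spanning trees of expected degree at most two. The new point is that, by Theorem 4.1, this degree condition controls the SVM.

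Taking $T$ to be the random spanning tree of a given reduced network, we obtain a new network whose demand is at most $4\Phi(\eta)+1\le4\Lambda(\eta)$ for all targets at once.

For a family $\mathcal F$ of targets, define its *fractional crossing number* by
$$\kappa(\mathcal F)=\min\ \max_{\eta\in\mathcal F}\ \mathbf E|T\cap\partial\eta| ,$$
where the minimum is over all distributions of a spanning tree $T$ of the complete graph on $\mathcal X$. This is the linear relaxation of the crossing number studied by Chazelle and Welzl [6].

**Corollary 4.7.** *Taking the infimum over all networks containing $\mathcal X$, with any auxiliary vertices and any resistances, we have*
$$\kappa(\mathcal F)+1\le\inf\ \max_{\eta\in\mathcal F}\Lambda(\eta)\le4\kappa(\mathcal F)+1 .$$
*Hence, for small $\varepsilon$ and $\delta$, the best electric network kernel for $\mathcal F$ has sample complexity $\Theta((\kappa(\mathcal F)+\log(1/\delta))/\varepsilon)$.*

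*Proof.* The random spanning tree of any reduced network is a candidate in the definition of $\kappa$. Thus Theorem 4.1 gives the lower bound. Theorem 4.5 gives the upper bound, and Theorem 3.1 gives the last assertion. □

For example, let $\mathcal F$ consist of the half-space labelings of $n$ points in $\mathbf R^q$, with $q\ge2$ fixed. By [6], some spanning tree has $O(n^{1-1/q})$ edges crossing each half-space, so $\kappa=O(n^{1-1/q})$. For the grid $\{1,\dots,s\}^q$, every pair of points is separated by one of $q(s-1)$ axis-parallel half-spaces. Thus $\kappa\ge(n-1)/(q(s-1))\ge n^{1-1/q}/q$. The best network for this grid needs order $n^{1-1/q}$ examples at a small fixed error, although the VC dimension is at most $q+1$.

## 5 SVM on Trees

Let $(V,E)$ be a tree with at least one interior vertex, and let $\mathcal X$ be its set of leaves. The *parsimony score* $\operatorname{ps}(\eta)$ is the least number of edges with differently labeled ends, over all extensions of $\eta$ to a map $V\to\{\pm1\}$. Proposition 4.5 of [12] identifies the decision function with a solution of the real-valued, squared version of this problem. The two-state version turns out to give the sample complexity.

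**Theorem 5.1.** *For every choice of resistances on the tree, $\Lambda(\eta)\ge\operatorname{ps}(\eta)+1$ for all targets. There is a choice of resistances for which $\Lambda(\eta)\le4\operatorname{ps}(\eta)$ for all targets.*

Call a spanning forest *rooted* if each component contains exactly one point of $\mathcal X$. Give a forest weight equal to the product of its conductances, and choose a rooted forest $F$ with probability proportional to its weight. Contracting its components gives a tree $T_F$ on $\mathcal X$.

**Lemma 5.2.** *For distinct $x,y\in\mathcal X$, we have $\Pr(xy\in T_F)=z(xy)$.*

*Proof.* Let $Z$ be the total weight of the rooted forests. Let $Z_{xy}$ be the total weight of the spanning forests in which one component meets $\mathcal X$ in $\{x,y\}$ and each other component meets $\mathcal X$ in one point. The classical forest formula for the Schur complement says that the reduced conductance of $xy$ is $Z_{xy}/Z$; see, for example, [13].

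Take a forest counted by $Z_{xy}$ and delete an edge $e$ of the path from $x$ to $y$. This multiplies its weight by $r(e)$ and produces a rooted forest with $xy\in T_F$. Because $(V,E)$ is a tree, every such rooted forest arises exactly once. The resistances along the path sum to $D(x,y)$, so $\Pr(xy\in T_F)=D(x,y)Z_{xy}/Z$. □

*Proof of Theorem 5.1.* Give every vertex the label of the leaf in its component of $F$. This extension has $|T_F\cap\partial\eta|$ edges with differently labeled ends. By Lemma 5.2, $\Phi(\eta)\ge\operatorname{ps}(\eta)$, and Theorem 4.1 gives the first assertion.

For the second, hang the tree from an interior vertex. Give each edge from a vertex of depth $j$ to a child the conductance $t^j$. In a rooted forest, each interior vertex points along the first edge toward the leaf of its component, and the weight is the product of the conductances of these edges. The exponent of $t$ is largest exactly when every interior vertex points to a child. Thus, as $t\to\infty$, the law of $F$ converges to the law in which each interior vertex chooses a child uniformly and independently.

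Let $v$ be a vertex other than the top, and let $\mathcal X_v$ be the set of leaves in its subtree. Let $J_v$ be the number of edges of $T_F$ with exactly one end in $\mathcal X_v$. Suppose that the successive ancestors $v_1,\dots,v_h$ of $v$ have $k_1,\dots,k_h$ children.

Under the limiting law, the vertices attached to $\mathcal X_v$ are those in the subtree of $v$, together with an initial segment of its ancestors. The vertex $v_i$ belongs to this segment with probability $1/(k_1\cdots k_i)$. The edges leaving the attached set are at most one upward edge and the $k_i-1$ other child edges of each $v_i$ in the segment. Hence
$$\lim_{t\to\infty}\mathbf EJ_v\le1+\sum_{i=1}^h\frac{k_i-1}{k_1\cdots k_i}=2-\frac1{k_1\cdots k_h}<2 .$$

Fix $t$ so large that $\mathbf EJ_v\le2$ for every $v$. Taking $v$ to be a leaf shows, by Lemma 5.2, that the reduced network has nonnegative curvature. Every pair in $\partial\eta$ is separated by one of the $\operatorname{ps}(\eta)$ edges at which an optimal extension changes label. Summing $\mathbf EJ_v$ over the lower ends $v$ of these edges gives $\Phi(\eta)\le2\operatorname{ps}(\eta)$. Theorem 4.1 completes the proof. □

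## 6 SVM on Hypercubes

Let $\mathcal X=\{0,1\}^N$. For a target $\eta$, let $\operatorname{cut}(\eta)$ be the number of hypercube edges whose ends have different labels. The coordinate functions are $\eta^{(i)}(x)=2x^i-1$ for $i=1,\dots,N$.

**Theorem 6.1.** (1) *For the hypercube with unit resistances, every target satisfies*
$$\operatorname{cut}(\eta)/N\le\Lambda(\eta)\le4\operatorname{cut}(\eta)/N .$$
*In particular, $\Lambda(\eta^{(i)})\le2^{N+1}/N$.*

(2) *For every network whose vertex set contains $\{0,1\}^N$, some coordinate function satisfies $\Lambda(\eta^{(i)})\ge2^N/N$.*

*Proof.* (1) The hypercube has $N2^{N-1}$ edges. By symmetry they have the same value of $z$, and these values sum to $2^N-1$. Thus $z(e)=(2-2^{1-N})/N$ and $d(x)<2$. Apply Theorem 4.1.

(2) Every pair of distinct points is separated by a coordinate function. In the reduced network we therefore have
$$\sum_{i=1}^N\Phi(\eta^{(i)})\ge\sum_ez(e)=2^N-1 .$$
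By Theorem 4.1, some $i$ satisfies $\Lambda(\eta^{(i)})\ge(2^N-1)/N+1\ge2^N/N$. □

Combining part (2) with Theorem 3.1(2) gives the following.

**Corollary 6.2.** *Fix any electric network kernel on $\{0,1\}^N$ and any $m\le2^N/N$. There are a coordinate function and a distribution for which, with probability at least $1/2$, the SVM has error at least $c$ for every value of the penalty parameter.*

The Hamming kernel has a feature space of dimension $N+1$, in which each coordinate function is linearly separable. Its hard-margin SVM therefore needs only $O((N+\log(1/\delta))/\varepsilon)$ examples [3]. The gap between the two kernels is exponential. It cannot be closed by reweighting edges, adding vertices or passing to a tree, because the unit hypercube of [12] already minimizes the largest demand of a coordinate function to within a factor of 2.

**Remark 6.3.** Our results concern noise-free labels, and the lower bounds concern the worst distribution. They show that the weakness observed in [12] is unavoidable in this sense, but they do not predict the accuracy on a particular data set.

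## References

[1] A. Asadpour, M.X. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi, An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem, *Operations Research* 65 (2017) 1043–1061.

[2] L. Avena and A. Gaudillière, Two applications of random spanning forests, *Journal of Theoretical Probability* 31 (2018) 1975–2004.

[3] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, in *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[4] J. Calder, D. Slepčev and M. Thorpe, Rates of convergence for Laplacian semi-supervised learning with low labeling rates, *Research in the Mathematical Sciences* 10 (2023).

[5] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella, Random spanning trees and the prediction of weighted graphs, *Journal of Machine Learning Research* 14 (2013) 1251–1284.

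[6] B. Chazelle and E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, *Discrete & Computational Geometry* 4 (1989) 467–489.

[7] K. Devriendt, Graphs with nonnegative resistance curvature, arXiv preprint, 2024.

[8] K. Devriendt and R. Lambiotte, Discrete curvature on graphs from the effective resistance, *Journal of Physics: Complexity* 3 (2022) 025008.

[9] S. Hanneke and A. Kontorovich, Stable sample compression schemes: new applications and an optimal SVM margin bound, in *Proceedings of the 32nd International Conference on Algorithmic Learning Theory*, 2021.

[10] M. Herbster, Exploiting cluster-structure to predict the labeling of a graph, in *Proceedings of the 19th International Conference on Algorithmic Learning Theory*, 2008, pp. 54–69.

[11] M. Herbster, G. Lever and M. Pontil, Online prediction on large diameter graphs, in *Advances in Neural Information Processing Systems 21*, 2008.

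[12] H. Hirai, K. Murota and M. Rikitoku, SVM kernel by electric network, *Pacific Journal of Optimization* 1 (2005) 509–526.

[13] R.W. Kenyon and D.B. Wilson, Boundary partitions in trees and dimers, *Transactions of the American Mathematical Society* 363 (2011) 1325–1364.

[14] B. Kveton, M. Valko, A. Rahimi and L. Huang, Semi-supervised learning with max-margin graph cuts, in *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*, 2010; arXiv:2604.26818.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, New York, 2016.

[16] B. Nadler, N. Srebro and X. Zhou, Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data, in *Advances in Neural Information Processing Systems 22*, 2009.

[17] N. Zhivotovskiy, Optimal learning via local entropies and sample compression, in *Proceedings of the 30th Conference on Learning Theory*, 2017.

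[18] X. Zhu, Z. Ghahramani and J. Lafferty, Semi-supervised learning using Gaussian fields and harmonic functions, in *Proceedings of the 20th International Conference on Machine Learning*, 2003, pp. 912–919.
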